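# Gap-Dependent Bandit Algorithms for Online Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Bandit feedback, Margin distribution

## Abstract

This paper presents the Rivaltron, a first-order algorithm for multiclass prediction in which the learner is told only whether its guess was right. For $k$ labels and $T$ rounds, the Banditron and its efficient successors charge for exploring every wrong label in every round. We show that a wrong label need only be charged the inverse square of the gap by which the comparator rejects it. Let $H\le (k-1)T$ be the sum of these charges. On any sequence, the Rivaltron makes at most $L+12\sqrt{DH}+18D$ mistakes in expectation, where $L$ is the comparator's hinge loss and $D$ is twice its squared norm. The term $\sqrt{DH}$ is optimal up to a constant, even among computationally unbounded algorithms. Under a soft-margin condition with exponent $\alpha<2$, the bound improves the dimension-free rate from $T^{(2+\alpha)/(2+2\alpha)}$ to $T^{2/(2+\alpha)}$. The resulting bound is minimax optimal in both $k$ and $T$, and needs no tuning.

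## 1. Introduction

A system that recommends one item out of many usually learns whether the user accepted it, and nothing about the alternatives. To discover better recommendations, it must sometimes try items that it believes are wrong. For a typical query, however, most items are very implausible, and many queries are easy altogether. One would like the price of exploration to be governed by the close calls.

Kakade et al. [2008] formalized this problem for linear predictors and introduced the Banditron. With the best tuning, their main theorem bounds the expected number of mistakes by $L+O(T^{2/3})$ in general, and by $O(\sqrt{kDT})$ on separable data. The rate $\sqrt T$ was later obtained for other losses, with bounds that depend on the dimension [Beygelzimer et al., 2017, Foster et al., 2018], and under a stochastic model of the labels [Crammer and Gentile, 2013].

The work closest to ours is the Gaptron of van der Hoeven [2020], which is efficient and has the dimension-free hinge-loss bound $L+O(k\sqrt{DT}+k^2D)$. Van der Hoeven et al. [2021] extended it to feedback graphs. Shibukawa et al. [2025] obtained an excess of $O(\sqrt{kDT})$ over smooth losses such as the base-2 logistic loss. On separable data, Beygelzimer et al. [2019] gave an efficient algorithm whose bound is finite but superpolynomial in the parameters. Without efficiency, $O(kD)$ mistakes are achievable on separable data [Filmus et al., 2024, sharpening Daniely and Helbertal, 2013].

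In the efficient, dimension-free $\sqrt T$ bounds above, the complexity $D$ is multiplied by at least $kT$. The hardest distinction anywhere in the data therefore sets the price of every label in every round. Our main result replaces $kT$ by a sum $H$ of inverse squared gaps, and keeps the coefficient one on the hinge loss. Up to constants, the new bound is never worse than $L+\sqrt{kDT}$, and it can be polynomially better:

- On data separated by a unit-norm matrix with gaps $\Delta_{t,r}\geq\Delta$, the bound $O(\sqrt{kT}/\Delta)$ becomes $O\big((\sum_{t,r}\Delta_{t,r}^{-2})^{1/2}+\Delta^{-2}\big)$. The second term is the cost of the full-information Perceptron.
- On separable data where, for every $\theta$, an $O(\theta)$ fraction of the examples have margin below $\theta$, the rate $T^{3/4}$ becomes $T^{2/3}$.
- If the labels form groups that are easy to tell apart, the cost of the fine distinctions is multiplied by the group size in place of $k$.

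We prove matching lower bounds for the term $\sqrt{DH}$ and for the soft-margin rates. We also give an inefficient algorithm that replaces $k$ in the finite bound $O(kD)$ by an effective number of rival labels.

Several ingredients have precedents. Exploring heavily near a tie, and paying for this with the hinge loss, is the idea behind the Gaptron. Sampling by inverse gaps goes back to Abe and Long [1999], and inverse squares appear in the INF algorithm [Audibert and Bubeck, 2009]. Sums of inverse squared gaps measure the difficulty of best-arm identification [Even-Dar et al., 2006], and reciprocal margins serve as a loss in distance-weighted discrimination [Marron et al., 2007]. In realizable PAC learning, Hanneke et al. [2026] also price bandit feedback by the number of labels that remain plausible, using a combinatorial dimension. What is new here is an update that, on arbitrary sequences, charges the learner's exploration to the *comparator's* gaps.

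## 2. Problem Setting

Fix $k\ge2$ and a sequence $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ with $\mathbf x_t\in\mathbb R^d$, $\|\mathbf x_t\|\le1$ and $y_t\in[k]$. In round $t$ the learner sees $\mathbf x_t$, outputs a possibly random label $\tilde y_t$, and observes $\mathbf 1[\tilde y_t=y_t]$. Its number of mistakes is $M=\sum_t\mathbf 1[\tilde y_t\ne y_t]$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and $\mathbf e_r$ for a standard basis vector.

A comparator is a matrix $W^\star\in\mathbb R^{k\times d}$. Its *gap* against a label $r\neq y_t$ and its hinge loss in round $t$ are

$$\Delta_{t,r}=(W^\star\mathbf x_t)_{y_t}-(W^\star\mathbf x_t)_r,\qquad \ell_t=\max_{r\ne y_t}[1-\Delta_{t,r}]_+ .$$

Following Kakade et al. [2008], we set $L=\sum_t\ell_t$ and $D=2\|W^\star\|_F^2$. Their theorem states that the Banditron with exploration rate $\gamma$ satisfies

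$$\mathbb E[M]\le L+\gamma T+3\max\Big\{\tfrac{kD}{\gamma},\sqrt{D\gamma T}\Big\}+\sqrt{\tfrac{kDL}{\gamma}} .$$

We use one further property of the comparator. The *effective number of rivals* in round $t$, and its total, are

$$\kappa_t=\sum_{r\ne y_t}\frac1{(\ell_t+\Delta_{t,r})^2},\qquad H=\sum_{t=1}^T\kappa_t. \tag{1}$$

The definition of $\ell_t$ gives $\ell_t+\Delta_{t,r}\ge1$, even when $W^\star$ misclassifies the example. Hence $\kappa_t\le k-1$ and $H\le(k-1)T$. On an easy example, $\kappa_t$ can be far below one.

Our upper bounds use only that $\ell_t\ge0$ and $\ell_t+\Delta_{t,r}\ge1$. They therefore remain true if the $\ell_t$ are replaced by larger numbers in both $L$ and Eq. (1).

## 3. The Rivaltron

The Rivaltron is given in Algorithm 1. Ties in an argmax are broken by any fixed rule.

---

**Algorithm 1** The Rivaltron

Parameter: $\gamma\in(0,1/4]$. Set $\eta=\gamma/18$ and $W^1=\mathbf 0$.

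For $t=1,2,\dots,T$:

1. Receive $\mathbf x_t$. Set $\mathbf s=W^t\mathbf x_t$ and $\hat y=\arg\max_r s_r$.
2. Let $\tau$ be the first of $1,2,4,\dots$ for which $\gamma S\le 1/2$, where
$$g_r=\tau+s_{\hat y}-s_r\quad(r\in[k]),\qquad S=\sum_{r\ne\hat y}g_r^{-2}.$$
3. Call the round *close* if $g_r<3/2$ for some $r\ne\hat y$.
4. For $r\ne\hat y$, set $P(r)=g_r^{-2}/(2S)$ if the round is close, and $P(r)=\gamma g_r^{-2}$ otherwise. Give the remaining probability to $\hat y$.
5. Predict $\tilde y_t\sim P$ and observe $\mathbf 1[\tilde y_t=y_t]$.
6. With $\mathbf v(\cdot)$ as in Eqs. (2) and (3), set
$$W^{t+1}=W^t+U^t,\qquad U^t=\frac{\eta\,\mathbf 1[\tilde y_t=y_t]}{P(\tilde y_t)}\,\mathbf v(\tilde y_t)\,\mathbf x_t^\top .$$

---

The update direction depends on how far the revealed label trails the leader $\hat y$. Call a label $y$ *far* if $g_y\ge2\tau-\frac12$, and *near* otherwise. The leader is always near. For a far label, let

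$$\mathbf v(y)=\frac{3}{2(1+s_{\hat y}-s_y)}\,(\mathbf e_y-\mathbf e_{\hat y}). \tag{2}$$

For a near label, put

$$Z=\sum_{r\ne y}g_r^{-3},\qquad \boldsymbol\nu=\frac1Z\sum_{r\ne y}g_r^{-3}\mathbf e_r,\qquad w=\min\{1,16\gamma Z\},\qquad b=\arg\max_{r\ne y}s_r,$$

and let

$$\mathbf v(y)=w(\mathbf e_y-\boldsymbol\nu)+(1-w)\,\mathbf 1[\text{the round is close}]\,(\mathbf e_y-\mathbf e_b). \tag{3}$$

Since $S\le k/\tau^2$, step 2 tries $O(\log k)$ values. A round therefore takes $O(kd+k\log k)$ operations.

The exponent two in step 4 has a simple explanation. If the true label trails by about $g$, the learner's own hinge loss is about $g$, so an update of weight $1/g$ pays for one mistake. The variance of that update stays under control as long as the label is sampled with probability of order $\gamma/g^2$.

Outside close rounds, exploration then costs $\gamma S$, which depends on the learner's gaps. The first term of Eq. (3) pays for this cost. It follows the negative gradient of a sum of inverse squared gaps, and it is applied even when the leader was correct. Finally, the offset $\tau$ keeps the total exploration probability at most $1/2$.

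**Theorem 1 (Mistake Bound).** *For every sequence with $\|\mathbf x_t\|\le1$, every $W^\star$, and every $\gamma\in(0,1/4]$, the Rivaltron satisfies*

$$\mathbb E[M]\;\le\;L+8\gamma H+\frac{9D}{2\gamma}.$$

We work out three consequences before giving the proof. The first follows by substitution.

**Corollary 2 (Arbitrary noise).** *Given $\bar D,\bar H>0$, set $\gamma=\min\{\frac14,\frac34\sqrt{\bar D/\bar H}\}$. Then for every $W^\star$ with $D\le\bar D$ and $H\le\bar H$,*

$$\mathbb E[M]\le L+12\sqrt{\bar D\bar H}+18\bar D.$$

The choice $\bar H=kT$ is always valid. For an example in which a smaller value suffices, suppose that $W$ has hinge loss $L$ and complexity $D$. Suppose also that a second matrix $V$, of complexity $D'$, has only nonnegative gaps, and that in each round at most $q\in[1,k]$ of them are below 1. This happens when $V$ identifies the correct group of labels; Fakcharoenphol and Prompak [2019] study a related grouping condition.

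Take $W^\star=W+\sqrt{k/q}\,V$, and let the $\ell_t$ be the hinge losses of $W$. Then $\kappa_t\le2q$, and the complexity of $W^\star$ is at most $2D+2kD'/q$. Hence

$$\mathbb E[M]\le L+O\Big(\sqrt{(qD+kD')T}+D+kD'/q\Big).$$

The next two corollaries need no knowledge of $D$, $H$ or $T$.

**Corollary 3 (Hard margin).** *Suppose that $\|W^\circ\|_F\le1$ and that all gaps $\Delta_{t,r}$ of $W^\circ$ are at least $\Delta>0$. With $\gamma=1/4$,*

$$\mathbb E[M]\le17\Big(\sum_t\sum_{r\ne y_t}\Delta_{t,r}^{-2}\Big)^{1/2}+\frac{36}{\Delta^2}.$$

*Proof.* Let $G$ be the double sum. For $c\ge1/\Delta$, Thm. 1 applied to $cW^\circ$ gives $\mathbb E[M]\le2G/c^2+36c^2$. Take $c^2=\max\{\Delta^{-2},\sqrt{G/18}\}$. □

Say that a sequence has an *$(A,\alpha)$-soft margin* if there is a matrix $W^\circ$ with $\|W^\circ\|_F\le1$ whose margins $m_t=\min_{r\ne y_t}\Delta_{t,r}$ are positive and satisfy

$$|\{t:m_t\le\theta\}|\le AT\theta^\alpha\quad\text{for all }\theta>0 .$$

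**Corollary 4 (Soft margin).** *Set $\gamma=1/(2k)$. On every sequence with an $(A,\alpha)$-soft margin, where $0<\alpha<2$,*

$$\mathbb E[M]\le\Big(18+A+\frac{8A}{2-\alpha}\Big)\,k^{\frac{\alpha}{2+\alpha}}\,T^{\frac2{2+\alpha}}.$$

*Proof.* Let $W^\star=W^\circ/\theta$. Then $D\le2/\theta^2$ and $L\le AT\theta^\alpha$. Moreover,

$$\frac Hk\le\sum_t\min\Big\{1,\frac{\theta^2}{m_t^2}\Big\}=\int_0^1\big|\{t:m_t\le\theta/\sqrt z\}\big|\,dz\le\frac{2AT\theta^\alpha}{2-\alpha}.$$

Apply Thm. 1 with $\theta=(k/T)^{1/(2+\alpha)}$. □

**Analysis:** Fix a round, and write $y=y_t$, $\ell=\ell_t$, $\kappa=\kappa_t$ and $\mathbf v=\mathbf v(y)$. Define

$$\boldsymbol\delta=(W^\star-W^t)\mathbf x_t,\qquad u_r=\ell+\Delta_{t,r}\ge1,\qquad \mu=\min\{\tau/2,\,8\gamma S\}.$$

We begin with the properties that the choice of $\tau$ guarantees.

**Lemma 5.** *We have $P(\hat y)\ge\frac12$, and $P(r)\ge\gamma g_r^{-2}$ for $r\ne\hat y$. Also $\mu\ge\gamma S$, and $\mu\ge1$ whenever $\tau\ge2$.*

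*Proof.* The first three claims follow from $\gamma S\le\frac12\le\frac\tau2$. Doubling $\tau$ at most doubles each $g_r$, so it divides $S$ by at most four. If $\tau\ge2$, then $\tau/2$ was rejected in step 2. Thus $\gamma S>\frac18$ and $\mu\ge1$. □

The next lemma measures the progress made along the two kinds of update direction.

**Lemma 6.** *For every $r\ne y$,*

$$\langle\boldsymbol\delta,\mathbf e_y-\mathbf e_r\rangle\ge1+s_r-s_y-\ell. \tag{4}$$

*If $y$ is near, then*

$$w\langle\boldsymbol\delta,\mathbf e_y-\boldsymbol\nu\rangle\ge w(g_y-\ell)+\mu-8\gamma\kappa. \tag{5}$$

*Proof.* We have $\langle\boldsymbol\delta,\mathbf e_y-\mathbf e_r\rangle=u_r-\ell-(s_y-s_r)$, which gives Eq. (4). Since $s_y-s_r=g_r-g_y$, the same quantity equals $(u_r-g_r)+g_y-\ell$.

By convexity of $z\mapsto z^{-2}$ on $(0,\infty)$,

$$2g_r^{-3}(u_r-g_r)\ge g_r^{-2}-u_r^{-2}.$$

Let $S_y=\sum_{r\ne y}g_r^{-2}$. Summing over $r\neq y$ and multiplying by $w/(2Z)$ gives

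$$w\langle\boldsymbol\delta,\mathbf e_y-\boldsymbol\nu\rangle\ge w(g_y-\ell)+\frac{w}{2Z}(S_y-\kappa).$$

Here $\frac w{2Z}=\min\{\frac1{2Z},8\gamma\}$, so $\frac w{2Z}\kappa\le8\gamma\kappa$. Every $g_r$ is at least $g_{\hat y}=\tau$, so $Z\le S_y/\tau$ and $S_y\ge S$. Therefore $\frac w{2Z}S_y\ge\mu$. □

We can now bound the probability of a mistake in a single round. Below, $v_y$ is the $y$th coordinate of $\mathbf v$.

**Lemma 7.** *For every value of $W^t$,*

$$1-P(y)\le\ell+8\gamma\kappa+\langle\boldsymbol\delta,\mathbf v\rangle-\frac{\eta v_y^2}{P(y)}.$$

*Proof.* Write $B=\ell+8\gamma\kappa+\langle\boldsymbol\delta,\mathbf v\rangle$ and $C=\eta v_y^2/P(y)$. We show that $B-C\ge1-P(y)$ in each of three cases.

*Case 1: $y$ is far.* Let $\lambda=1+s_{\hat y}-s_y=1+g_y-\tau$. Then $\lambda\ge\tau+\frac12$, so $v_y=\frac3{2\lambda}\le1$ and $g_y\le2\lambda$. Eq. (4) gives

$$B\ge\ell+v_y(\lambda-\ell)\ge\tfrac32.$$

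Lemma 5 gives $C\le v_y^2g_y^2/18\le\frac12$. Hence $B-C\ge1$.

*Case 2: $y$ is near and the round is not close.* Here $v_y=w\le1$, and Eq. (5) gives $B\ge wg_y+\mu$.

If $y=\hat y$, then $C\le2\eta w^2\le wg_y$. Thus $B-C\ge\mu\ge\gamma S=1-P(y)$.

If $y\ne\hat y$, then $\tau\ge2$, because for $\tau=1$ a near label other than $\hat y$ makes the round close. Hence $\mu\ge1$. Using $g_y\le2\tau$, $Z\le S_y/\tau$ and $S_y\le S+\tau^{-2}$, we get

$$wg_y\le32\gamma S_y\le32\gamma S+8\gamma\le18 .$$

Consequently $C\le(wg_y)^2/18\le wg_y$, and $B-C\ge1$.

*Case 3: $y$ is near and the round is close.* Here $\tau=1$, $g_y<\frac32$, $S>\frac49$, $P(\hat y)=\frac12$ and $v_y=1$. The quantity $1/P(y)$ equals $2Sg_y^2$ if $y\ne\hat y$, and equals 2 otherwise. In both cases it is at most $\frac92S$, so $C\le\gamma S/4\le\mu$.

Adding Eq. (5) to $1-w$ times Eq. (4) with $r=b$ now yields

$$B-C\ge wg_y+(1-w)(1+s_b-s_y).$$

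If $y\ne\hat y$, then $s_b\ge s_y$, and the right side is at least 1. If $y=\hat y$, closeness gives $s_y-s_b<\frac12$, and the right side is at least $\frac12=1-P(y)$. □

*Proof of Thm. 1.* Let $\Phi_t=\|W^t-W^\star\|_F^2/(2\eta)$. In Eqs. (2) and (3), the coordinates of $\mathbf v$ other than $v_y$ are nonpositive and sum to $-v_y$. Hence $\|\mathbf v\|^2\le2v_y^2$.

The update equals $\eta\mathbf v\mathbf x_t^\top/P(y)$ with probability $P(y)$, and is zero otherwise. Therefore

$$\mathbb E_t[\Phi_t-\Phi_{t+1}]=\langle\boldsymbol\delta,\mathbf v\rangle-\frac{\eta\|\mathbf v\|^2\|\mathbf x_t\|^2}{2P(y)}\ge\langle\boldsymbol\delta,\mathbf v\rangle-\frac{\eta v_y^2}{P(y)} .$$

Together with Lemma 7, this gives

$$1-P(y_t)\le\ell_t+8\gamma\kappa_t+\mathbb E_t[\Phi_t-\Phi_{t+1}]. \tag{6}$$

Take expectations and sum over $t$. The theorem follows because $\Phi_{T+1}\ge0$ and $\Phi_1=D/(4\eta)=9D/(2\gamma)$. □

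## 4. Optimal Rates Under Separability

This section sets computation aside. We first show that Corollaries 2 and 4 are tight, already on separable data. We then give a gap-dependent bound that does not involve the horizon.

The lower bounds rest on a guessing argument, which is used for the same purpose by Daniely and Helbertal [2013].

**Lemma 8 (Guessing).** *Let $1\le q<k$. Present $n$ distinct instances in turn, each for $q$ consecutive rounds. For every algorithm, some assignment of labels from $[q+1]$ to the instances forces $\mathbb E[M]\ge nq/2$.*

*Proof.* Draw the labels independently and uniformly. Condition on the algorithm's randomness and on the labels of the earlier instances. Until its first success on the current instance, the algorithm follows a fixed list of guesses. Its first $j$ guesses are therefore all wrong with probability at least $1-j/(q+1)$. Summing over $j\le q$ gives $q/2$ expected mistakes per instance. Some assignment does at least as badly as the average. □

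**Theorem 9.** *The following hold for every randomized algorithm.*

*(a) For all integers $1\le q<k\le n$, there are a sequence and a comparator with $L=0$, $D\le12n$, $\max_t\kappa_t\le2q$ and $H\le2nq^2$, such that $\mathbb E[M]\ge nq/2$. In particular,*

$$\mathbb E[M]\ge\frac{\sqrt{DH}}{10}\qquad\text{and}\qquad\mathbb E[M]\ge\frac{D\max_t\kappa_t}{48}.$$

*(b) For all $0<\alpha<2$ and $T\ge k$, there is a sequence of length $T$ with a $(2,\alpha)$-soft margin on which*

$$\mathbb E[M]\ge\tfrac18\,k^{\frac\alpha{2+\alpha}}\,T^{\frac2{2+\alpha}}.$$

*Proof.* Let $\mathbf z_0,\dots,\mathbf z_n$ be an orthonormal basis of $\mathbb R^{n+1}$.

(a) Apply Lemma 8 to the instances $(\mathbf z_0+\mathbf z_i)/\sqrt2$, $i\in[n]$, and let $c_i$ be the resulting labels. Define

$$W^\star\mathbf z_i=\sqrt2\,\mathbf e_{c_i},\qquad W^\star\mathbf z_0=\sqrt{2k/q}\;(\mathbf e_1+\dots+\mathbf e_{q+1}).$$

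In each of the $nq$ rounds, $q$ gaps equal 1 and the others exceed $\sqrt{k/q}$. Hence $L=0$ and $\kappa_t\le2q$. Also $\|W^\star\|_F^2\le2n+4k\le6n$.

(b) Let $n=\lfloor(T/k)^{2/(2+\alpha)}\rfloor$, so that $nk\le Tn^{-\alpha/2}\le T$. Apply Lemma 8 with $q=k-1$ to $\mathbf z_1,\dots,\mathbf z_n$, obtaining labels $c_i$. Fill the remaining rounds with the example $(\mathbf z_0,1)$. Define

$$W^\circ\mathbf z_i=\mathbf e_{c_i}/\sqrt{2n},\qquad W^\circ\mathbf z_0=\mathbf e_1/\sqrt2 .$$

Then $\|W^\circ\|_F=1$, and no margin is below $1/\sqrt{2n}$. For $1/\sqrt{2n}\le\theta<1/\sqrt2$, at most $nk\le2T\theta^\alpha$ rounds have margin at most $\theta$. For $\theta\ge1/\sqrt2$, we have $2T\theta^\alpha\ge T$. So the soft-margin condition holds, and $\mathbb E[M]\ge n(k-1)/2\ge\frac k8(T/k)^{2/(2+\alpha)}$. □

The same constructions settle two further points.

First, the exponent in Eq. (1) cannot be raised to any $p>2$. In part (a), take $k=q+1$ and multiply $W^\star$ by $q^{1/4}$. With exponent $p$, the quantity $\sqrt{DH}+D$ would be $O(nq^{1-(p-2)/8}+n\sqrt q)$. This is $o(nq)$ as $q$ grows, contradicting the lower bound.

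Second, Corollary 4 does not follow from a bound of the form $L+\sqrt{DT}$, whichever comparator is used. In part (b), take instead $n=\lfloor T^{1/(1+\alpha)}\rfloor$, and repeat each of $\mathbf z_1,\dots,\mathbf z_n$ exactly $\rho=\lfloor Tn^{-1-\alpha/2}\rfloor$ times. The soft-margin condition holds as before. Any matrix $W$ with hinge loss below $\frac12$ on $\mathbf z_i$ has $\|W\mathbf z_i\|^2\ge\frac18$. Thus every comparator has $L\ge n\rho/4$ or $D\ge n/8$, and in either case

$$L+\sqrt{DT}=\Omega\big(T^{(2+\alpha)/(2+2\alpha)}\big).$$

We next match the second inequality in Thm. 9(a). The proof covers non-separable data as well.

**Theorem 10.** *There is a randomized, computationally inefficient algorithm with inputs $\kappa\ge1$ and $\epsilon\in(0,\frac12]$ that has the following guarantee. For every sequence and every $W^\star$ with $\max_t\kappa_t\le\kappa$,*

$$\mathbb E[M]\le(1+2\epsilon)L+\frac{144\,\kappa D}{\epsilon}+2048\,\kappa D .$$

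On separable data, $\epsilon=\frac12$ gives $O(\kappa D)$ mistakes. In general, tuning $\epsilon$ gives $L+O(\sqrt{\kappa DL}+\kappa D)$. This is the full-information Perceptron bound with $D$ replaced by $\kappa D$.

The algorithm explores only when a second learner doubts the leader. This structure resembles the algorithm of Beygelzimer et al. [2019] for strongly separable data. The second learner runs exponential weights, and we analyze it by Gaussian perturbation, as in the margin bounds of Langford and Shawe-Taylor [2002].

*Proof.* **The algorithm.** Set $\gamma=\epsilon/(16\kappa)$ and $\sigma^2=1/(512\kappa)$. Besides $W^t$, maintain a distribution $\pi_t$ on $\mathbb R^{k\times d}$, starting from $\pi_1=N(\mathbf 0,\sigma^2I)$. In round $t$, compute $\hat y$ and $P$ as in Algorithm 1. Let $F_t(V)$ be the number

$$(V\mathbf x_t)_{\hat y}-\max_{r\ne\hat y}(V\mathbf x_t)_r$$

clipped to $[-1,1]$, and let $f_t=\mathbb E_{V\sim\pi_t}F_t(V)$.

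- If $f_t\ge\frac14$, predict $\hat y$. If this is wrong, set $\beta_t=-\frac18$.
- If $f_t<\frac14$, predict $\tilde y_t\sim P$. If $\tilde y_t=y_t=\hat y$, set $\beta_t=1/(8P(\hat y))$. If $\tilde y_t=y_t\ne\hat y$, update $W^t$ as in Algorithm 1.

Unless specified above, $\beta_t=0$ and $W^{t+1}=W^t$. Finally, let $d\pi_{t+1}\propto e^{\beta_tF_t}d\pi_t$.

**Perturbing the comparator.** Let $Q=N(W^\star,\sigma^2I)$. Put $\zeta_t=1$ if $y_t=\hat y$, and $\zeta_t=-1$ otherwise. We claim that

$$\zeta_t\,\mathbb E_QF_t\ge\tfrac78-\ell_t. \tag{7}$$

For $V\sim Q$, the gap of $V$ against $r$ is $\Delta_{t,r}-\xi_r$, where $\mathbb E\xi_r^2\le2\sigma^2$. With $u_r=\ell_t+\Delta_{t,r}$, let

$$R=\Big(\sum_{r\ne y_t}\xi_r^2/u_r^2\Big)^{1/2}.$$

Then $\mathbb ER\le\sigma\sqrt{2\kappa}=\frac1{16}$.

If $R\le1$, each gap of $V$ is at least $u_r(1-R)-\ell_t\ge1-R-\ell_t$. For either value of $\zeta_t$, this implies $\zeta_tF_t(V)\ge1-R-\ell_t$. If $R>1$, then $\zeta_tF_t(V)\ge-1\ge1-2R-\ell_t$. So $\zeta_tF_t(V)\ge1-2R-\ell_t$ always holds, and Eq. (7) follows.

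**One round.** By Hoeffding's lemma, $\ln\mathbb E_{\pi_t}e^{\beta F_t}\le\beta f_t+\beta^2/2$ for every real $\beta$. Hence

$$\mathrm{KL}(Q\|\pi_t)-\mathrm{KL}(Q\|\pi_{t+1})\ge\beta_t(\mathbb E_QF_t-f_t)-\beta_t^2/2. \tag{8}$$

Let $\Psi_t=\Phi_t+8\,\mathrm{KL}(Q\|\pi_t)$ and $J_t=\mathbb E_t[\Psi_t-\Psi_{t+1}]$. Let $p_t$ be the conditional probability of a mistake in round $t$. We verify that $(1-\epsilon)p_t\le\ell_t+J_t$ in each of four cases.

- If $f_t\ge\frac14$ and $y_t=\hat y$, then $p_t=J_t=0$.
- If $f_t\ge\frac14$ and $y_t\ne\hat y$, Eqs. (7) and (8) give $J_t\ge\frac78-\ell_t+\frac14-\frac1{16}\ge1-\ell_t$.
- If $f_t<\frac14$ and $y_t=\hat y$, then $p_t\le\frac12$. Eqs. (7) and (8) give $J_t\ge\frac78-\ell_t-\frac14-\frac1{16P(\hat y)}\ge\frac12-\ell_t$.
- If $f_t<\frac14$ and $y_t\ne\hat y$, then $\pi_t$ does not change and Eq. (6) applies. Since $p_t\ge\frac12$, we have $8\gamma\kappa_t\le\epsilon/2\le\epsilon p_t$.

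Summing over $t$, and using $\Psi_{T+1}\geq 0$ and $\mathrm{KL}(Q\|\pi_1)=\|W^\star\|_F^2/(2\sigma^2)=128\kappa D$, we obtain

$$(1-\epsilon)\mathbb E[M]\le L+\Psi_1=L+\frac{72\kappa D}\epsilon+1024\kappa D .$$

The result follows from $1/(1-\epsilon)\le1+2\epsilon\le2$. □

## 5. Extensions and Open Problems

**Other Norms:** Lemma 7 concerns only score vectors, so the update need not be additive. Let $\psi$ be 1-strongly convex with respect to a norm whose dual satisfies $\|(\mathbf e_i-\mathbf e_j)\mathbf x_t^\top\|_*^2\le2$ for all $i,j,t$. By convexity, $\|\mathbf v\mathbf x_t^\top\|_*^2\le2v_y^2$. Let $W^t$ maximize $\langle W,\sum_{i<t}U^i\rangle-\psi(W)$. The standard mirror descent inequality [Shalev-Shwartz, 2012] states that

$$\sum_t\langle W^\star-W^t,U^t\rangle\le\psi(W^\star)-\min\psi+\tfrac12\sum_t\|U^t\|_*^2 .$$

Taking expectations and applying Lemma 7 proves Thm. 1 with $D$ replaced by $4(\psi(W^\star)-\min\psi)$. This gives gap-dependent bounds for $p$-norm and multiplicative updates.

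**Adaptive Sequences:** Eq. (6) holds conditionally on the past. Thm. 1 therefore also applies when each example is chosen in response to the earlier predictions. In that case it holds for each fixed $W^\star$, with $L$ and $H$ replaced by their expectations.

**Achievable Rates and Open Problems:** Since $\ell_t+\Delta_{t,r}\le1+\sqrt D$, we have $\sqrt{DH}\ge\frac12\sqrt{(k-1)T}$ whenever $D\ge1$. Thus our efficient bound can remove the factor $\sqrt D$ from $\sqrt{kDT}$, but it does not go below order $\sqrt{kT}$. In particular, it does not answer the question of Kakade et al. [2008] about efficient algorithms with $O(D\ln T)$ mistakes on separable data. A second open question concerns tuning. On noisy data, Corollary 2 uses upper bounds on $D$ and $H$, and we do not know whether one efficient algorithm can achieve $L+O(\sqrt{DH}+D)$ for all comparators at once. Finally, our results are theoretical, and the size of $H$ on real data remains to be measured.
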